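\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\dd{\,\mathrm{d}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill $\Box$}
\allowdisplaybreaks

\begin{document}

\title{Local Finite-Time Stabilization of a Nonlinear Kuramoto--Sivashinsky Equation by Memoryless Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a nonlinear Kuramoto--Sivashinsky equation with a Dirichlet input at one end of the domain and a Neumann measurement at the other end. We show that no observer is needed, even for convergence in finite time. If the anti-diffusion parameter avoids a discrete critical set, then for every $T\in(0,1]$ there is a scalar gain $k$ such that the memoryless law $u(t)=k(t)y(t)$ drives every initial condition of small $L^2$-norm to zero at time $T$. The gain is smooth on $[0,T)$ and may be unbounded, but the input tends to zero. Saturating this law gives a continuous time-periodic feedback which ensures uniform local stability and extinction in finite time. The critical parameters are covered by changing the actuator, or by using two inputs and two suitably placed sensors. The same construction drives to zero all the solutions of a linear one-dimensional reaction-diffusion equation with a Dirichlet input and a Neumann measurement at opposite ends.
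\end{abstract}

\begin{IEEEkeywords}
Kuramoto--Sivashinsky PDE, finite-time stabilization, memoryless output feedback, time-varying gain, boundary control.
\end{IEEEkeywords}

\section{Introduction}

This work deals with the boundary stabilization of the Kuramoto--Sivashinsky equation (KSE), a nonlinear fourth-order parabolic partial differential equation (PDE) whose number of unstable modes grows with its anti-diffusion parameter $\lambda$. Static boundary feedback laws were designed in~\cite{liu} for small $\lambda$. For larger $\lambda$, state feedback designs rely on spectral reduction~\cite{cerpa} or on Fredholm transformations~\cite{coronlu,bhan}. A single input may lose the controllability of the linearized plant at critical values of $\lambda$~\cite{cerpa,cgm}. Output feedback designs use observers. A finite-dimensional observer in the spirit of~\cite{sakawa} was developed for the linear KSE in~\cite{katz}. Lhachemi~\cite{lhachemi} obtained the local exponential stabilization of the nonlinear KSE in $H^2$-norm from a Neumann trace, with an observer of sufficiently large order, and selected actuators and sensors for all the critical values. Quantitative exponential estimates with in-domain actuation and an infinite-dimensional observer are given in~\cite{chen}.

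In such designs the controller reproduces all the modes that are slower than the requested decay rate. Convergence in finite time thus seems to call for an infinite-dimensional controller. Accordingly, the finite-time stabilizers of parabolic PDEs in~\cite{coronnguyen,xiang,xxz} use the full state, and the one in~\cite{steeves} uses a PDE observer. At the opposite extreme lie the laws $u(t)=k(t)y(t)$, which have no state at all. Brockett~\cite{brockett} asked which finite-dimensional plants they stabilize asymptotically; see~\cite{leonov,moreau}. Finite-time output feedback results for finite-dimensional plants keep some memory, in the form of a dynamic extension~\cite{coron94}, a held sample~\cite{artstein}, or an artificial delay~\cite{zhang}. For linear laws there is a reason for this. If $CB=0$, the transition matrix of $\dot x=(A+k(t)BC)x$ has determinant $e^{t\,\mathrm{tr}A}$ whatever the gain, so it cannot tend to zero in finite time.

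In this paper we prove that, for the plants of~\cite{lhachemi}, a law $u(t)=k(t)y(t)$ nevertheless steers all small initial conditions to zero in an arbitrarily short time $T$. With one Dirichlet input and one Neumann output at opposite ends, this holds for every noncritical $\lambda$ (Theorem~\ref{thm1}). The gain depends neither on the initial condition nor on the coefficient of the nonlinearity. It is allowed to grow as $t\to T$, while the state and the input tend to zero. Trajectories are evaluated in $L^2$-norm. A saturated version of the law is continuous and periodic in time, and gives local finite-time stabilization from any initial time. The critical values are handled with the alternative schemes of~\cite{lhachemi}, provided that no sensor is placed at the actuated end (Theorems~\ref{thm2} and~\ref{thm3}). A global result follows for a linear reaction-diffusion equation (Theorem~\ref{thm4}). We are not aware of an earlier published finite-time stabilization result for these plants by output feedback of any finite order.

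Several ingredients are borrowed. Shaping a held output sample in order to produce an output injection is the generalized hold of Kabamba~\cite{kabamba}. The shape is computed by the moment method~\cite{fattorini}. The concatenation of shorter and shorter stages goes back to~\cite{lebeau}, and its use for feedback design, together with a cutoff, to~\cite{coronnguyen}. The new step is Lemma~\ref{lem4}. It shows that a memoryless gain can reproduce a generalized hold, with exponentially small error and controlled amplification, by storing the sample in the plant itself.

Section~\ref{sec2} treats Dirichlet actuation, Section~\ref{sec3} the critical values, and Section~\ref{sec4} the reaction-diffusion equation. Section~\ref{sec5} concludes.

\textbf{Notation.}
The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$. Its norm and the induced operator norms are written $\Vert\cdot\Vert$, and $\Vert\cdot\Vert_\infty$ is the supremum norm. We set $(g*u)(t)=\int_0^t g(t-s)u(s)\dd s$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the stage index $j$ introduced below.

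\section{Control design in the case of Dirichlet boundary actuation}\label{sec2}

\subsection{Problem setting and spectral reduction}

For $\lambda>0$ and $\mu\in\R$, consider on $x\in(0,1)$ the plant
\begin{subequations}\label{plant}
\begin{align}
& z_t+z_{xxxx}+\lambda z_{xx}+\mu zz_x=0, \label{pde}\\
& z(t,0)=u(t),\quad z_{xx}(t,0)=0, \label{left}\\
& z(t,1)=z_{xx}(t,1)=0,
\end{align}
\end{subequations}
with initial condition $z_0\in L^2(0,1)$ and output
\begin{equation}\label{output}
y(t)=z_x(t,1).
\end{equation}
As in~\cite{lhachemi}, the critical set is $\Lambda=\Lambda_1\cup\Lambda_2$, where
\begin{equation*}
\Lambda_1=\{n^2\pi^2: n\ge1\},\quad \Lambda_2=\{(n^2+m^2)\pi^2: 1\le n<m\}
\end{equation*}
and $n,m$ are integers. Let $\phi_n(x)=\sqrt2\sin(n\pi x)$ and $z_n=\langle z,\phi_n\rangle$ for $n\ge1$. Testing (\ref{plant}) against $\phi_n$ gives
\begin{equation}\label{modal}
\dot z_n=\sigma_nz_n+\beta_nu+r_n,
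\end{equation}
where $\sigma_n=-n^4\pi^4+\lambda n^2\pi^2$, $\beta_n=-\sqrt2n\pi(\lambda-n^2\pi^2)$, and
\begin{equation}\label{rn}
r_n=\frac\mu2\int_0^1z^2\phi_n'\dd x,\qquad |r_n|\le 3|\mu|\,n\Vert z\Vert^2 .
\end{equation}
A trajectory on a time interval $I$ is a pair $z\in C^0(I;L^2(0,1))$, $u\in L^\infty_{\rm loc}(I)$ that satisfies (\ref{modal}) for all $n$. This is the usual notion of solution by transposition, and it includes classical solutions.

Let $c_n=\phi_n'(1)=(-1)^n\sqrt2n\pi$. We identify a function $f$ with the sequence $f_n=\langle f,\phi_n\rangle$. For $t>0$ and any sequence $f$ of polynomial growth, define
\begin{align*}
S(t)f&=\sum_{n\ge1}e^{\sigma_nt}f_n\phi_n, & \cB(t)&=\sum_{n\ge1}e^{\sigma_nt}\beta_n\phi_n,\\
\cC(t)f&=\sum_{n\ge1}e^{\sigma_nt}c_nf_n, & g(t)&=\sum_{n\ge1}e^{\sigma_nt}c_n\beta_n .
\end{align*}
For $a\ge0$ and $0<t\le 2$ we have $\sum_n n^ae^{\sigma_nt}\le Ct^{-(a+1)/4}$. Hence, for $0<t\le1$,
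\begin{equation}\label{ker1}
\Vert S(t)\Vert\le C,\quad \Vert\cB(t)\Vert\le Ct^{-7/8},\quad \Vert\cC(t)\Vert\le Ct^{-3/8},
\end{equation}
and, whenever $|r_n|\le nR$ for all $n$,
\begin{equation}\label{ker2}
\Vert S(t)r\Vert\le CRt^{-3/8},\quad \Vert S(t)r\Vert_{C^1([0,1])}\le CRt^{-3/4}.
\end{equation}
The design exploits the fact that, for a short time, the input has almost no effect away from $x=0$.

\begin{lemma}\label{lem1}
For each $x_0\in(0,1)$ there are $C,c>0$ such that $\Vert\cB(t)\Vert_{C^1([x_0,1])}\le C\exp(-ct^{-1/3})$ for $0<t\le1$.
\end{lemma}

\begin{proof}
Since $\cB(t)$ vanishes at $x=1$, it suffices to bound its derivative. We have $\beta_n\phi_n'(x)=2p(n\pi)\cos(n\pi x)$ with $p(\omega)=\omega^4-\lambda\omega^2$. This polynomial is even and vanishes at $0$, so Poisson's summation formula gives
\begin{equation*}
\partial_x\cB(t)(x)=\frac1\pi\sum_{l\in\Z}\int_\R p(\omega)e^{\mathrm{i}\omega(x+2l)-t(\omega^4-\lambda\omega^2)}\dd\omega .
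\end{equation*}
Let $b=\varepsilon t^{-1/3}$ and move the $l$-th integral to the line $\operatorname{Im}\omega=b\operatorname{sign}(x+2l)$. On this line $\operatorname{Re}(\omega^4-\lambda\omega^2)\ge\frac12(\operatorname{Re}\omega)^4-C(1+b^4)$. As $tb^4=\varepsilon^3b$, the integral is bounded by $Ct^{-C}\exp(-b|x+2l|+C\varepsilon^3b)$, with $C$ independent of $\varepsilon\in(0,1]$. Since $|x+2l|\ge x_0$, we conclude by fixing $\varepsilon$ small and summing over $l$.
\end{proof}

From (\ref{modal}), a trajectory starting at time $s$ satisfies
\begin{align}
z(t)={}&S(t-s)z(s)\nonumber\\
&+\int_s^t\big\{\cB(t-t')u(t')+S(t-t')r(t')\big\}\dd t' . \label{vz}
\end{align}
By (\ref{ker2}) and Lemma~\ref{lem1}, the integral converges in $C^1([x_0,1])$. The trace (\ref{output}) therefore exists in the classical sense for $t>s$, and
\begin{align}
y(t)={}&\cC(t-s)z(s)\nonumber\\
&+\int_s^t\big\{g(t-t')u(t')+\cC(t-t')r(t')\big\}\dd t' . \label{vy}
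\end{align}

\begin{remark}\label{rem1}
Consider $u=\kappa(t,y)$, where $\kappa$ is continuous, $\kappa(t,0)=0$, and $\kappa$ is Lipschitz in $y$ uniformly for $t$ in compact subsets of $[s,T)$. Suppose that $\kappa$ is bounded or vanishes for $t$ close to $s$, so that the singularity of $\cC(t-s)z(s)$ does not reach the input. All the kernels under the integrals in (\ref{vz})--(\ref{vy}) are integrable. The contraction principle for $(z,u)$ in $C^0(L^2)\times L^\infty$ then gives a unique maximal trajectory for each $z(s)\in L^2(0,1)$. It can be continued within $[s,T)$ as long as $\Vert z\Vert$ remains bounded.
\end{remark}

For the rest of this section, $\lambda\notin\Lambda$. The following properties then hold with $q=4$.
\begin{itemize}
\item[(P1)] $cn^q\le-\sigma_n\le Cn^q$ for large $n$, and $|\sigma_n-\sigma_m|\ge c$ for $n\ne m$.
\item[(P2)] $c\le|\beta_n|\le Cn^{q-1}$ and $c\le|c_n|\le Cn$ for all $n$.
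\item[(P3)] $|g(t)|\le C\exp(-ct^{-\alpha})$ on $(0,1]$, where $\alpha=1/(q-1)$.
\end{itemize}
In view of Section~\ref{sec4}, we construct the gain from (P1)--(P3) alone, for any $q\ge2$. Two consequences of (P1)--(P2) are used repeatedly. First, $\cB$, $\cC$ and $g$ are holomorphic for $\operatorname{Re}t>0$. They and their first derivatives are bounded by $C(\operatorname{Re}t)^{-C}$ when $\operatorname{Re}t\le1$, and $\Vert\cB\Vert$ is integrable on $(0,1)$. Second, for fixed $a\ge0$, large $M$ and $0<t\le1$,
\begin{equation}\label{tail}
\sum_{n>M}n^ae^{\sigma_nt}\le Ct^{-C}e^{-cM^qt}.
\end{equation}

\subsection{Control strategy}

The control law is
\begin{equation}\label{law}
u(t)=k(t)y(t).
\end{equation}
The gain is built in stages indexed by an integer $j$. From now on, all statements are made for $j$ large enough. Stage $j$ uses the parameters
\begin{equation*}
N=j^6,\quad M=j^9,\quad h=j^{10-9q},\quad t_*=j^{10-10q}.
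\end{equation*}
Since $q\ge2$, they satisfy
\begin{equation}\label{scales}
\begin{gathered}
hM^q=t_*^{-\alpha}=j^{10},\qquad j^{-2}N^q\ge j^{10},\\
Nh\le j^{-2},\qquad t_*\le j^{-2}h .
\end{gathered}
\end{equation}

The building block is a \emph{cell} of duration $2h$ that contains three pulses. A \emph{write} pulse, close to a Dirac mass at time $0$, adds the signal $y(0)g(t)$ to the later output. A \emph{read} pulse $w(t)/g(t)$ turns this signal into the input $y(0)w(t)$, for a profile $w$ of our choice. The read pulse also multiplies the rest of the output, which is far larger than $y(0)g(t)$. However, that part varies slowly, whereas $g$ is rising steeply. A \emph{compensating} pulse placed slightly earlier can therefore cancel its effect while almost ignoring the stored signal.

We start with a rough estimate for the moment problem.

\begin{lemma}\label{lem2}
Let $D\ge2$ be an integer, $0<\ell\le D^{-q}$, $t_1\in\R$ and $m_1,\ldots,m_D\in\R$. There is a smooth $w$ supported in $[t_1-\ell,t_1]$ such that $\Vert w\Vert_\infty\le\ell^{-CD}\max_n|m_n|$ and
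\begin{equation*}
\int e^{\sigma_n(t_1-t)}w(t)\dd t=m_n,\quad 1\le n\le D .
\end{equation*}
The constant $C$ depends only on the sequence $(\sigma_n)$.
\end{lemma}

\begin{proof}
Rescaling $\exp(-1/(t(1-t)))$ gives $\chi\ge0$ of unit mass, supported in $[t_1-\ell,t_1]$, with $\Vert\chi^{(i)}\Vert_\infty\le(C/\ell)^{i+1}(i!)^2$. Set
\begin{equation*}
w_n=\prod_{i\le D,\ i\ne n}\frac{\partial_t-\sigma_i}{\sigma_n-\sigma_i}\,\chi .
\end{equation*}
By integration by parts, the $i$-th moment of $w_n$ is zero for $i\ne n$, $i\le D$. The $n$-th one equals that of $\chi$, which is at least $c$ because $|\sigma_n|\ell\le C$. Finally $\Vert w_n\Vert_\infty\le\ell^{-CD}$ by (P1), since $D\le1/\ell$ and $\ell\le1/4$. A linear combination of the $w_n$ gives $w$.
\end{proof}

Next we select the time of the read pulse. The selection imitates the P\'olya peaks of value distribution theory.

\begin{lemma}\label{lem3}
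There exist $\tau\in[t_*/j,t_*]$ and $L$ with
\begin{equation}\label{L}
cj^{10}\le L\le Cj^{10}\log^6j
\end{equation}
such that, with $\ell=\tau j^{-21}$,
\begin{align}
|g(t)|&\le\exp\big(-L(\tau/t)^{\alpha/2}\big), && 0<t\le\tau, \label{peak1}\\
|g(t)|&\ge\tfrac12e^{-L}, && \tau-\ell\le t\le\tau. \label{peak2}
\end{align}
\end{lemma}

\begin{proof}
Let $D=\lceil j^{10}\log^2j\rceil$. Then $D^{-q}\le t_*/2$ and $t_*D^q\ge D\log^2j$. Apply Lemma~\ref{lem2} on $[-D^{-q},0]$ with moments $(1,0,\ldots,0)$. We get $\Vert w\Vert_\infty\le e^{CD\log j}$ and, by (\ref{tail}),
\begin{equation*}
\Big|\int g(\tfrac{t_*}2-t)w(t)\dd t-c_1\beta_1e^{\sigma_1t_*/2}\Big|\le e^{CD\log j-cD\log^2j}.
\end{equation*}
The right-hand side tends to zero and $c_1\beta_1\ne0$. Hence $|g(t')|\ge\exp(-Cj^{10}\log^3j)$ for some $t'\in[t_*/2,t_*]$.

By (P3), the function $\psi(t)=t^{\alpha/2}\log(1/|g(t)|)$, equal to $+\infty$ at the zeros of $g$, satisfies $\psi(t)\ge ct^{-\alpha/2}$ on $(0,t_*]$. It thus attains its minimum over $(0,t_*]$ at some $\tau$. Let $L=\log(1/|g(\tau)|)$. Then (\ref{peak1}) expresses the minimality. Moreover,
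\begin{equation*}
c\tau^{-\alpha/2}\le\psi(\tau)\le\psi(t')\le Cj^5\log^3j ,
\end{equation*}
so $j^{10}\le\tau^{-\alpha}\le Cj^{10}\log^6j$. This gives $\tau\ge t_*/j$ and, since $L=\tau^{-\alpha/2}\psi(\tau)$, also (\ref{L}).

On the complex disc $|t-\tau|\le\tau/2$ we have $|g|\le j^C\le e^L$. Let $Q$ be the Taylor polynomial of $g$ at $\tau$ of degree $\lceil5L\rceil$. Cauchy's estimates give $|g-Q|\le e^L2^{-5L}\le e^{-L}/8$ on $[3\tau/4,\tau]$. By (\ref{peak1}), $|Q|\le2e^{-L}$ there. Markov's inequality for polynomials then yields $|Q'|\le CL^2\tau^{-1}e^{-L}$ on this interval. Since $|Q(\tau)|=e^{-L}$ and $L^2j^{-21}\to0$, we obtain (\ref{peak2}).
\end{proof}

Let $P_N$ be the orthogonal projection onto $\operatorname{span}(\phi_1,\ldots,\phi_N)$. For $v$ in this space, the operator
\begin{equation}\label{Phi}
\Phi f=S(2h)f+\big(\cC(h)f\big)\,S(h)v
\end{equation}
describes the free linear evolution over $[-h,h]$ with the output injection $z\mapsto z+yv$ performed at time $0$. The next lemma realizes it approximately by the law (\ref{law}).

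\begin{lemma}\label{lem4}
Let $v=P_Nv$ with $\Vert v\Vert\le e^{j^9}$. There is a smooth gain $k$ supported in $[0,\tau]$, with $\Vert k\Vert_\infty\le e^{CL}$, such that:
\begin{itemize}
\item[(i)] for every bounded $f$ on $[0,\tau]$, the solution of $u=k(f+g*u)$ satisfies $\Vert u\Vert_\infty\le e^{CL}\Vert f\Vert_\infty$;
\item[(ii)] for $r=0$, the closed-loop map $\tilde\Phi:z(-h)\mapsto z(h)$ satisfies $\Vert\tilde\Phi-\Phi\Vert\le e^{-cj^{10}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $\eta$ by $(2\eta)^{-\alpha/2}=10$ and let $\vartheta=(1-\eta)^{-\alpha/2}-1$. These numbers do not depend on $j$, and $0<\eta\le1/200$, $0<\vartheta<1$. By (\ref{peak1}),
\begin{align}
|g(t)|&\le e^{-10L}, && 0<t\le2\eta\tau, \label{g1}\\
|g(t)|&\le e^{-(1+\vartheta)L}, && 0<t\le(1-\eta)\tau. \label{g2}
\end{align}

\emph{Step 1: the three pulses.} The write pulse $k_{\rm w}\ge0$ is a smooth function of unit mass, supported in $[0,e^{-4L}]$, with $\Vert k_{\rm w}\Vert_\infty\le Ce^{4L}$.

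Since $j^{-C}\le\ell\le M^{-q}$, Lemma~\ref{lem2} gives $w$ supported in $[\tau-\ell,\tau]$ with
\begin{equation}\label{mom}
\beta_n\int e^{\sigma_n(\tau-t)}w(t)\dd t=e^{\sigma_n\tau}(v_n-\beta_n),\quad n\le M,
\end{equation}
and $\Vert w\Vert_\infty\le\Omega$, where $\Omega=e^{Cj^9\log j}$. By (\ref{L}), $\Omega=e^{o(L)}$. We claim that
\begin{equation}\label{hold}
\Big\Vert\cB(h)+\int\cB(h-t)w(t)\dd t-S(h)v\Big\Vert\le e^{-cj^{10}}.
\end{equation}
Indeed, the first $M$ coefficients vanish by (\ref{mom}). The others are bounded by $(1+\Omega)|\beta_n|e^{\sigma_nh/2}$, so (\ref{tail}) and (\ref{scales}) apply. The read pulse is $k_{\rm r}=w/g$, extended by zero. By (\ref{peak2}) it is smooth and $\Vert k_{\rm r}\Vert_\infty\le2\Omega e^L$.

Let $d=\lfloor\vartheta L/6\rfloor$ and $s_i=\eta\tau(1+\frac i{2d})$ for $1\le i\le d$. The Lagrange weights $a_i=\prod_{l\ne i}s_l/(s_l-s_i)$ satisfy $\sum_ia_iQ(s_i)=Q(0)$ for every polynomial $Q$ of degree less than $d$. Moreover,
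\begin{equation*}
\sum_{i=1}^d|a_i|\le\sum_{i=1}^d\frac{(3d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(6d)^{d-1}}{(d-1)!}\le e^{3d}\le e^{\vartheta L/2}.
\end{equation*}
The compensating pulse is $k_{\rm c}(t)=-\sum_ia_ik_{\rm r}(t+s_i)$. It is supported in $[(1-2\eta)\tau,(1-\eta)\tau]$, so (\ref{g2}) gives $\Vert k_{\rm c}g\Vert_\infty\le2\Omega e^{-\vartheta L/2}$.

Set $\bar k=k_{\rm c}+k_{\rm r}$ and $k=k_{\rm w}+\bar k$. The function $\bar k$ is supported in $J=[(1-2\eta)\tau,\tau]$, and
\begin{gather}
\Vert\bar k\Vert_\infty\le e^{2L},\qquad \Vert\bar kg-w\Vert_\infty\le e^{-cL}, \label{kbar}\\
\int\bar k(t)t^i\dd t=0,\quad 0\le i<d . \label{cancel}
\end{gather}

\emph{Step 2: proof of (i).} Write $u=u_{\rm w}+\bar u$, with
\begin{equation*}
u_{\rm w}=k_{\rm w}(f+g*u_{\rm w}),\qquad \bar u=\bar k(f+g*u_{\rm w}+g*\bar u).
\end{equation*}
The intervals $[0,e^{-4L}]$ and $J$ have length at most $2\eta\tau$. By (\ref{g1}), $|g*u_{\rm w}|\le e^{-10L}\Vert u_{\rm w}\Vert_{L^1}$ on the first and $|g*\bar u|\le e^{-10L}\Vert\bar u\Vert_\infty$ on the second. As $|g|\le1$ on $(0,\tau]$, we obtain in turn $\Vert u_{\rm w}\Vert_{L^1}\le2\Vert f\Vert_\infty$, $\Vert u_{\rm w}\Vert_\infty\le Ce^{4L}\Vert f\Vert_\infty$ and $\Vert\bar u\Vert_\infty\le4e^{2L}\Vert f\Vert_\infty$.

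\emph{Step 3: proof of (ii).} Let $\Vert z(-h)\Vert=1$. By (\ref{vy}), the input is that of Step~2 with $f(t)=\cC(h+t)z(-h)$. We have $|f|+|f'|\le j^C$ on $[0,\tau]$, and therefore
\begin{equation*}
\Vert u_{\rm w}-f(0)k_{\rm w}\Vert_{L^1}\le j^Ce^{-4L}.
\end{equation*}
Since $|g'|\le j^C$ on $[\tau/2,\tau]$, it follows that $|g*u_{\rm w}-f(0)g|\le j^Ce^{-4L}$ on $J$. Step~2 also gives $|g*\bar u|\le j^Ce^{-8L}$ on $J$. Using (\ref{kbar}), we infer that
\begin{equation*}
\Vert\bar u-\bar kf-f(0)w\Vert_\infty\le e^{-cL}.
\end{equation*}
Insert these two approximations of the input into (\ref{vz}). The function $\cB(h-t)$ and its derivative are bounded by $j^C$ for $t\in[0,\tau]$. With (\ref{hold}), this gives
\begin{equation*}
\Big\Vert z(h)-\Phi z(-h)-\int\bar k(t)F(t)\dd t\Big\Vert\le e^{-cj^{10}},
\end{equation*}
where $F(t)=f(t)\cB(h-t)$. The function $F$ is holomorphic and bounded by $j^C$ on the disc $|t|\le h/2$. On $[0,\tau]$ it thus differs from its Taylor polynomial of degree $d-1$ by at most $j^C(2\tau/h)^d\le j^{C-d}$. By (\ref{kbar}) and (\ref{cancel}),
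\begin{equation*}
\Big\Vert\int\bar k(t)F(t)\dd t\Big\Vert\le e^{2L}j^{C-d}\le e^{-L},
\end{equation*}
because $d\ge cL$ and $\log j\to\infty$. This proves (ii).
\end{proof}

\subsection{Sampled model for stability analysis}

We choose $v$ so that the sampled model (\ref{Phi}) is deadbeat on the first $N$ modes. With $\zeta_n=e^{2h\sigma_n}$, let
\begin{equation}\label{v}
v_n=-\frac1{c_n}\prod_{i\le N,\ i\ne n}\Big(1-\frac{\zeta_i}{\zeta_n}\Big)^{-1},\quad n\le N .
\end{equation}
We have $|1-e^x|\ge\frac12\min(1,|x|)$ for real $x$. By (P1), each factor of the product has modulus at most $C/h$. Hence $\Vert v\Vert\le e^{CN\log j}$, and Lemma~\ref{lem4} applies.

Stage $j$ consists of a waiting period of length $j^{-2}$ with zero gain, followed by $N$ copies of the cell of Lemma~\ref{lem4}. Its duration $T_j=j^{-2}+2Nh$ lies in $[j^{-2},3j^{-2}]$. Its gain is smooth and vanishes near both endpoints. By (\ref{L}), this gain is bounded by
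\begin{equation*}
E_j=\exp(j^{21/2}).
\end{equation*}

\begin{lemma}\label{lem5}
Consider (\ref{modal}), (\ref{vy}) and (\ref{law}) on $[0,T_j]$, with the gain of stage $j$ and a prescribed source satisfying $|r_n(t)|\le nR$. Then
\begin{align}
\Vert z(t)\Vert+|u(t)|&\le E_j\big(\Vert z(0)\Vert+R\big),\quad 0\le t\le T_j, \label{st1}\\
\Vert z(T_j)\Vert&\le e^{-cj^{10}}\Vert z(0)\Vert+E_jR . \label{st2}
\end{align}
For $R=0$, only (P1)--(P3) are needed.
\end{lemma}

\begin{proof}
Let $\mathcal R(\zeta)=(\zeta-S(2h))^{-1}$. Comparing residues and limits at infinity, we deduce from (\ref{v}) that
\begin{align*}
1-\cC(h)\mathcal R(\zeta)S(h)v&=1-\sum_{n\le N}\frac{c_nv_n\zeta_n}{\zeta-\zeta_n}\\
&=\frac{\zeta^N}{\prod_{n\le N}(\zeta-\zeta_n)} .
\end{align*}
The range of $P_N$ is invariant under $\Phi$, and this identity shows that the restriction has characteristic polynomial $\zeta^N$. Thus $\Phi^NP_N=0$.

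Since $\Vert S(2h)\Vert\le2$, for $|\zeta|\ge3$ we have $\Vert\mathcal R(\zeta)\Vert\le1$, and the displayed quantity has modulus at least $2^{-N}$. The inversion formula for rank-one perturbations gives $\Vert(\zeta-\Phi)^{-1}\Vert\le e^{CN\log j}$ there. Cauchy's formula on $|\zeta|=3$ yields $\Vert\Phi^i\Vert\le e^{j^7}$ for $i\le N$. Now use
\begin{equation*}
\tilde\Phi^i-\Phi^i=\sum_{l=0}^{i-1}\Phi^{i-1-l}(\tilde\Phi-\Phi)\tilde\Phi^l
\end{equation*}
and Lemma~\ref{lem4}(ii). By induction on $i\le N$,
\begin{equation}\label{powers}
\Vert\tilde\Phi^i\Vert\le2e^{j^7},\qquad \Vert\tilde\Phi^i-\Phi^i\Vert\le e^{-cj^{10}} .
\end{equation}
Moreover, $\Vert(I-P_N)S(j^{-2})\Vert\le e^{-cj^{10}}$ by (\ref{scales}). As $\Phi^N=\Phi^N(I-P_N)$, we get
\begin{equation}\label{contr}
\Vert\tilde\Phi^NS(j^{-2})\Vert\le e^{-cj^{10}}.
\end{equation}

By (\ref{ker2}), the source terms in (\ref{vz}) and (\ref{vy}) are bounded by $CR$. Consider a cell entered with state $\bar z$. Lemma~\ref{lem4}(i) and the integrability of $\Vert\cB\Vert$ give $\Vert z\Vert+|u|\le e^{CL}(\Vert\bar z\Vert+R)$ throughout the cell. By linearity, the state at its end differs from $\tilde\Phi\bar z$ by at most $e^{CL}R$. These errors, and the one created during the waiting period, are propagated by powers of $\tilde\Phi$. Hence (\ref{powers}) and (\ref{contr}) give (\ref{st1}) and (\ref{st2}) with $Ne^{j^7+CL}$ in place of $E_j$. This quantity is at most $E_j$ by (\ref{L}).
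\end{proof}

\subsection{Finite-time stability assessment}

Our bound on the amplification within a stage is larger than the contraction achieved by that stage. It is, however, dominated by the contraction accumulated over the previous stages. This leads to the main result.

\begin{theorem}\label{thm1}
Let $\lambda>0$ with $\lambda\notin\Lambda$, and let $T\in(0,1]$. There exist a gain $k\in C^\infty([0,T))$, vanishing near $0$, and constants $\delta,\varepsilon_0,C_T>0$, all depending only on $\lambda$ and $T$, such that
\begin{equation}\label{gain}
|k(t)|\le\exp\big(C_T(T-t)^{-21/2}\big)
\end{equation}
and the following holds for every $\mu\in\R$.

(a) If $z_0\in L^2(0,1)$ and $|\mu|\Vert z_0\Vert\le\varepsilon_0$, the closed-loop system (\ref{plant}), (\ref{output}), (\ref{law}) has a unique trajectory on $[0,T)$, and
\begin{equation}\label{main}
\Vert z(t)\Vert+|u(t)|\le C_T\exp\Big(-\frac{\delta}{(T-t)^{11}}\Big)\Vert z_0\Vert .
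\end{equation}

(b) For $0\le t<T$, let $\rho(t)=\exp(-\delta(T-t)^{-11})$ and
\begin{equation}\label{sat}
\kappa(t,y)=\max\big\{-\rho(t),\min\{\rho(t),k(t)y\}\big\},
\end{equation}
and extend $\kappa$ by $T$-periodicity. Then $\kappa$ is continuous, and it is H\"older continuous in $y$ with every exponent less than $1$, uniformly in $t$. For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. For any initial time $s$ and any $\Vert z(s)\Vert\le\varepsilon'$, the system (\ref{plant}), (\ref{output}) with $u(t)=\kappa(t,y(t))$ has a unique trajectory on $[s,\infty)$, and
\begin{equation*}
\Vert z(t)\Vert\le\varepsilon\ \text{ for } t\ge s,\qquad z(t)=0\ \text{ for } t\ge s+2T .
\end{equation*}
\end{theorem}

\begin{proof}
Let $t_j=T-\sum_{i\ge j}T_i$. Fix $j_0$ so large that $t_{j_0}>0$ and that all the estimates stated for large $j$ hold for $j\ge j_0$. Set $k=0$ on $[0,t_{j_0}]$, and use the gain of stage $j$ on $[t_j,t_{j+1}]$. On this interval
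\begin{equation}\label{time}
c/j\le T-t\le C/j,
\end{equation}
which gives (\ref{gain}).

\emph{Proof of (a).} The case $z(t_j)=0$ is settled by uniqueness. Assume that $z(t_j)\neq0$ and
\begin{equation}\label{ind}
3|\mu|\Vert z(t_j)\Vert\le E_j^{-4}.
\end{equation}
As long as $\Vert z\Vert\le2E_j\Vert z(t_j)\Vert$, (\ref{rn}) allows us to take $R=4E_j^{-2}\Vert z(t_j)\Vert$ in Lemma~\ref{lem5}. Then (\ref{st1}) gives the better bound
\begin{equation}\label{within}
\Vert z(t)\Vert+|u(t)|\le\tfrac32E_j\Vert z(t_j)\Vert .
\end{equation}
By continuity and Remark~\ref{rem1}, the trajectory exists on $[t_j,t_{j+1}]$ and satisfies (\ref{within}) there. From (\ref{st2}), with a smaller constant $c'>0$,
\begin{equation*}
\Vert z(t_{j+1})\Vert\le\big(e^{-cj^{10}}+4E_j^{-1}\big)\Vert z(t_j)\Vert\le e^{-c'j^{10}}\Vert z(t_j)\Vert .
\end{equation*}
Since $(E_{j+1}/E_j)^4\le\exp(Cj^{19/2})\le e^{c'j^{10}}$, condition (\ref{ind}) holds for $j+1$.

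On $[0,t_{j_0}]$ the input is zero. By (\ref{vz}), $Z(t)=\sup_{[0,t]}\Vert z\Vert$ satisfies $Z\le C(\Vert z_0\Vert+|\mu|Z^2)$. For $\varepsilon_0$ small, this gives $Z\le2C\Vert z_0\Vert$ and (\ref{ind}) for $j_0$. By induction, on $[t_j,t_{j+1}]$,
\begin{equation*}
\Vert z(t)\Vert+|u(t)|\le C\exp\Big(j^{21/2}-c'\sum_{i=j_0}^{j-1}i^{10}\Big)\Vert z_0\Vert .
\end{equation*}
The right-hand side is at most $C_Te^{-cj^{11}}\Vert z_0\Vert$. With (\ref{time}), this proves (\ref{main}).

\emph{Proof of (b).} The law $\kappa$ is continuous because $\rho(t)\to0$ as $t\to T$ and $k$ vanishes near $0$. For $0<\theta<1$,
\begin{equation*}
|\kappa(t,y)-\kappa(t,y')|\le(2\rho(t))^{1-\theta}|k(t)|^\theta|y-y'|^\theta ,
\end{equation*}
and the coefficient is bounded by (\ref{gain}), since $21/2<11$.

By periodicity we may take $s\in[0,T)$. Put $a=\Vert z(s)\Vert<1$ and $U(t)=\int_s^t|u|^9$. The constants below may depend on $\mu$ but not on $s$. We work on the maximal subinterval of $[s,T)$, starting at $s$, on which $\Vert z\Vert\le1$. There, $|r_n|\le Cn\Vert z\Vert$. Since $t^{-7/8}\in L^{9/8}(0,1)$, (\ref{vz}) gives
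\begin{equation*}
\Vert z(t)\Vert\le Ca+CU(t)^{1/9}+C\int_s^t(t-t')^{-3/8}\Vert z(t')\Vert\dd t' .
\end{equation*}
Gr\"onwall's inequality for weakly singular kernels~\cite[Lem.~7.1.1]{henry}, followed by (\ref{vy}), yields
\begin{align*}
\Vert z(t)\Vert&\le Ca+CU(t)^{1/9},\\
|y(t)|&\le Ca(t-s)^{-3/8}+CU(t)^{1/9}.
\end{align*}
Let $0<\gamma<T$. For $t\le T-\gamma$ the gain is bounded, so $|u|\le\min(1,C_\gamma|y|)$. For $b_1,b_2\ge0$ we have $\min(1,b_1+b_2)^9\le2^8(b_1+b_2^9)$. Hence $\dot U\le C_\gamma(a(t-s)^{-3/8}+U)$, and $U\le C_\gamma a$ for such $t$. For later times we use $|u|\le1$. Altogether,
\begin{equation*}
\Vert z(t)\Vert\le Ca+C(C_\gamma a+\gamma)^{1/9}.
\end{equation*}
Choosing first $\gamma$ and then $\varepsilon'$ makes this bound arbitrarily small, uniformly in $s$. In particular the trajectory exists on $[s,T)$. Since $u$ and $z$ are bounded, (\ref{vz}) extends it continuously to $T$.

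We can thus ensure that $\Vert z\Vert\le\varepsilon$ on $[s,T]$, that $|\mu|\Vert z(T)\Vert\le\varepsilon_0$, and that $C_T\Vert z(T)\Vert\le\min(1,\varepsilon)$. The trajectory given by (a), started from $z(T)$, then never exceeds the saturation level. By uniqueness it is the trajectory on $[T,2T)$. It is bounded by $\varepsilon$ and reaches zero at time $2T$. Uniqueness on each later period keeps it at zero.
\end{proof}

\begin{remark}\label{rem2}
When $r=0$, the proof of (\ref{gain}) and (\ref{main}) uses only (\ref{modal}), (\ref{vy}) and (P1)--(P3). These two estimates therefore hold, for all initial conditions, for any linear plant that has this form in a Hilbert basis $(\phi_n)$, with some $q\ge2$.
\end{remark}

\section{Treatment of the critical values $\lambda\in\Lambda$}\label{sec3}

For $\lambda\in\Lambda$, either some $\beta_n$ vanishes or two eigenvalues coincide. We adopt the two alternative actuation and sensing schemes of~\cite{lhachemi}.

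\subsection{The case $\lambda\in\Lambda_1\setminus\Lambda_2$}

Replace (\ref{left}) by
\begin{equation}\label{left2}
z(t,0)=0,\qquad z_{xx}(t,0)=u(t).
\end{equation}
Then (\ref{modal}) holds with $\beta_n=-\sqrt2n\pi$.

\begin{theorem}\label{thm2}
Let $\lambda>0$ with $\lambda\notin\Lambda_2$, and let $T\in(0,1]$. The conclusions of Theorem~\ref{thm1} hold for the actuation (\ref{left2}) and the output (\ref{output}).
\end{theorem}

\begin{proof}
The bounds (\ref{ker1}) and (\ref{ker2}) remain true, and Lemma~\ref{lem1} holds with $p(\omega)=-\omega^2$ in its proof. The eigenvalues are simple, so (P1)--(P3) hold with $q=4$. Nothing else about the plant was used.
\end{proof}

For this scheme and $\mu=0$, the gain cannot be taken bounded, and the H\"older continuity of $\kappa$ cannot be improved to uniform Lipschitz continuity.

\begin{proposition}\label{prop}
Consider (\ref{left2}) and (\ref{output}) with $\mu=0$. If a trajectory on $[0,T]$ satisfies $|u|\le k_0|y|$ for a constant $k_0$, and $z(T)=0$, then $z_0=0$.
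\end{proposition}

\begin{proof}
Extend the trajectory by zero after $T$. Then $u$ and $y$ are square integrable with compact support. By (\ref{vy}) and analytic continuation, their Laplace transforms satisfy
\begin{equation*}
\hat y(s)=\sum_{n\ge1}\frac{c_nz_n(0)}{s-\sigma_n}+\hat u(s)\sum_{n\ge1}\frac{c_n\beta_n}{s-\sigma_n}
\end{equation*}
away from the $\sigma_n$. For large $m$, let $\gamma_m=-(\sigma_m+\sigma_{m+1})/2>0$. We have $|\sigma_n+\gamma_m|\ge c|n-m-\frac12|\max(n,m)^3$, so
\begin{equation*}
\epsilon_m:=\sum_{n\ge1}\frac{n^2}{|\sigma_n+\gamma_m|}\le C\frac{\log m}m .
\end{equation*}
On the line $\operatorname{Re}s=-\gamma_m$, the second series is bounded by $C\epsilon_m$. The first has $L^2$-norm at most $C\sum_nn|z_n(0)||\sigma_n+\gamma_m|^{-1/2}\le C\epsilon_m^{1/2}\Vert z_0\Vert$. Plancherel's theorem gives
\begin{equation*}
(1-Ck_0\epsilon_m)\Vert e^{\gamma_mt}y\Vert_{L^2(0,T)}\le C\epsilon_m^{1/2}\Vert z_0\Vert .
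\end{equation*}
Letting $m\to\infty$ yields $y=0$. Hence $u=0$, $S(T)z_0=0$ and $z_0=0$.
\end{proof}

\subsection{The case $\lambda\in\Lambda_2$}

Here finitely many eigenvalues are double and the others are simple. We replace (\ref{left}) and (\ref{output}) by
\begin{equation}\label{mimo}
\begin{gathered}
z(t,0)=u_1(t),\qquad z_{xx}(t,0)=u_2(t),\\
y(t)=\begin{bmatrix}z_x(t,1)&z_x(t,\xi)\end{bmatrix}^\top .
\end{gathered}
\end{equation}
Then $\beta_n=-\sqrt2n\pi\begin{bmatrix}\lambda-n^2\pi^2&1\end{bmatrix}$ is a row and $c_n=\begin{bmatrix}\phi_n'(1)&\phi_n'(\xi)\end{bmatrix}^\top$ is a column. The kernel $g$ is replaced by the matrix $G(t)=\sum_ne^{\sigma_nt}c_n\beta_n$. We impose the sensor condition of~\cite{lhachemi}, namely
\begin{equation}\label{xi}
(-1)^n\cos(m\pi\xi)\ne(-1)^m\cos(n\pi\xi)
\end{equation}
for all $1\le n<m$ with $\lambda=(n^2+m^2)\pi^2$. It excludes finitely many $\xi$. Unlike~\cite{lhachemi}, we also need $\xi>0$.

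\begin{theorem}\label{thm3}
Let $\lambda>0$, let $\xi\in(0,1)$ satisfy (\ref{xi}), and let $T\in(0,1]$. The conclusions of Theorem~\ref{thm1} hold for the scheme (\ref{mimo}), with a gain $k(t)\in\R^{2\times2}$ and the saturation (\ref{sat}) applied to each component.
\end{theorem}

\begin{proof}
Lemma~\ref{lem1} applies to both inputs with $x_0=\xi$. Thus (\ref{vy}) holds, and every entry of $G$ satisfies (P3). If $\sigma_n=\sigma_m$ with $n<m$, the rows $\beta_n,\beta_m$ have determinant $2nm(m^2-n^2)\pi^4\ne0$, and the columns $c_n,c_m$ are independent by (\ref{xi}). We apply Lemma~\ref{lem2} to the distinct values among the $\sigma_n$. Let $e_1,e_2$ be the canonical basis of $\R^2$. The construction changes in three places.

\emph{Read time.} In the proof of Lemma~\ref{lem3}, replace $|g|$ by the largest modulus of an entry of $G$. For the initial lower bound, use the entry $G_{12}$ and a fixed simple eigenvalue in place of $\sigma_1$. Then (\ref{peak1}) holds for all the entries. The bound (\ref{peak2}) holds for an entry $g=G_{ab}$ of largest modulus at $\tau$.

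\emph{Cell.} In (\ref{mom}), take $w$ with values in $\R^2$ and replace $v_n-\beta_n$ by $v_n-\beta_ne_b$. The independence of the rows makes these equations solvable, with the same bound on $w$. Then (\ref{hold}) holds with $\cB(h)e_b$ in place of $\cB(h)$. Define the column $\bar k$ from $w/g$ as before and, for $i\in\{1,2\}$, set
\begin{equation*}
k=k_{\rm w}\,e_be_i^\top+\bar k\,e_a^\top .
\end{equation*}
The sample $y_i(0)$ is written through input $b$ and read through output $a$. In Step~3 of the proof of Lemma~\ref{lem4}, the two approximations become $u_{\rm w}\approx f_i(0)k_{\rm w}e_b$ and $\bar u\approx f_a\bar k+f_i(0)w$, with the same errors. Lemma~\ref{lem4} therefore holds with $e_i^\top\cC(h)$ in place of $\cC(h)$ in (\ref{Phi}).

\emph{Stage.} Each double eigenspace contains exactly one line on which the first output vanishes, and the second output does not vanish on it. Let $V_2$ be the sum of these lines and $V_1$ its orthogonal complement in the range of $P_N$. Each $V_i$ has an orthonormal basis of eigenvectors with distinct eigenvalues, whose $i$-th output coefficients are bounded away from zero uniformly in $N$. Formula (\ref{v}), applied to this basis and this output, gives an operator $\Phi_i$ with $\Phi_i^NV_i=\{0\}$. Its powers and those of its realization $\tilde\Phi_i$ obey the bounds in the proof of Lemma~\ref{lem5}. Moreover, $\Phi_1=S(2h)$ on $V_2$, and $S(2h)$ preserves $V_2$. Hence $\Phi_2^N\Phi_1^NP_N=0$.

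Let stage $j$ consist of the waiting period, $N$ cells of the first kind, and $N$ cells of the second kind. Then $T_j\le5j^{-2}$, and (\ref{contr}) holds with $\tilde\Phi_2^N\tilde\Phi_1^N$ in place of $\tilde\Phi^N$. Estimates (\ref{st1}) and (\ref{st2}) follow as before, and so does the proof of Theorem~\ref{thm1}.
\end{proof}

\section{Application to a reaction-diffusion equation}\label{sec4}

For a real function $a\in C^0([0,1])$, consider
\begin{equation}\label{heat}
\begin{gathered}
z_t=z_{xx}+a(x)z,\quad z(t,0)=u(t),\quad z(t,1)=0,\\
y(t)=z_x(t,1).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm4}
For every $a\in C^0([0,1])$ and $T\in(0,1]$, there exist $\delta,C_T>0$ and $k\in C^\infty([0,T))$ satisfying (\ref{gain}) such that the trajectory of (\ref{heat}), (\ref{law}) obeys (\ref{main}) for every $z_0\in L^2(0,1)$.
\end{theorem}

\begin{proof}
Let $(\sigma_n,\phi_n)$ now be the normalized Dirichlet eigenpairs of $\partial_x^2+a$. Then (\ref{modal}) holds with $r=0$ and $\beta_n=\phi_n'(0)$, and we set $c_n=\phi_n'(1)$. The eigenvalues are simple and $\beta_nc_n\ne0$. Moreover, $\sigma_n=-n^2\pi^2+O(1)$ and, up to sign, $\phi_n'(x)=\sqrt2n\pi\cos(n\pi x)+O(1)$ uniformly in $x$~\cite[Ch.~2]{poschel}. This gives (P1) and (P2) with $q=2$.

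Let $p_a(t,x,x')$ be the Dirichlet heat kernel of $\partial_x^2+a$, so that $\cB(t)(x)=\partial_{x'}p_a(t,x,0)$. The maximum principle gives $0\le p_a\le e^{t\Vert a\Vert_\infty}p_0$. Both kernels vanish at $x'=0$, so the method of images yields
\begin{equation*}
0\le\cB(t)(x)\le e^{t\Vert a\Vert_\infty}\sum_{l\in\Z}\frac{x+2l}{2\sqrt\pi\,t^{3/2}}\,e^{-(x+2l)^2/(4t)} .
\end{equation*}
The sum vanishes at $x=1$. For $t\le1$, its derivative in $x$ is bounded by $Ce^{-c/t}$ on $[1/2,1]$. Hence $0\le\cB(t)(x)\le C(1-x)e^{-c/t}$ on this interval. Dividing by $1-x$ and letting $x\to1$ gives (P3) with $\alpha=1$. It also gives (\ref{vy}), by dominated convergence in (\ref{vz}). We conclude by Remark~\ref{rem2}.
\end{proof}

\section{Conclusion}\label{sec5}

This paper has shown that a memoryless time-varying output feedback locally stabilizes the nonlinear KSE in an arbitrarily short time. One input and one output at opposite ends suffice when $\lambda\notin\Lambda_2$, with the actuator chosen according to $\lambda$. Two inputs and two suitably placed sensors suffice for every $\lambda>0$. With the unsaturated gain, the convergence is global for the linear KSE and for the reaction-diffusion equation (\ref{heat}).

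These results describe what is achievable in principle. The gains use the exact linear part of the plant and are far too large for implementation, and no robustness to noise or to model errors is claimed. The exponents in (\ref{gain}) and (\ref{main}) have not been optimized. Finally, the proof of Proposition~\ref{prop} fails for Dirichlet actuation, because the residues $c_n\beta_n$ then exceed the spectral gaps. Whether a bounded gain can achieve extinction in finite time in that case is left open.

\end{document}
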